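# The exact worst-case rate of a nearest-neighbor-based ensemble classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani and Pouliot combine $J$ classifiers by applying a nearest neighbor rule to their predictions on $\ell$ held-out observations. They state that the result is asymptotically optimal, for fixed $J$ and under two assumptions, and give no rate. We prove an assumption-free finite-sample inequality for the same classifier and determine its worst-case excess error over the best combination. This excess has exact order $\ell^{-1/2}$ for $J\le 2$ and $\ell^{-(1+\beta)/3}$ for each fixed $J\ge3$, where $\beta/2$ is the survival exponent of Brownian motion outside an orthant of $\mathbb R^{2^J-2}$. When $\log\log\ell\ll 2^J\ll\ell$, it is asymptotic to $\kappa(2^J/\ell)^{1/3}$ with an explicit constant $\kappa\approx0.334$. It tends to zero if and only if $2^J=o(\ell)$. We also show that a data-driven split removes the assumption needed for a comparison with classifiers trained on the full sample.

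**Keywords:** Classification, aggregation, nearest neighbors, rates of convergence, random walks in cones.

## 1 Introduction

Let $(\boldsymbol\chi,Y)$ be a random pair consisting of a covariate in a metric space $\mathcal F$ and a label in $\{0,1\}$. A classifier is a map $g:\mathcal F\to\{0,1\}$, and its error is $\mathbb P\{g(\boldsymbol\chi)\ne Y\}$. The law of the pair is known only through an iid sample $\mathbb T_n$ of size $n$. Given $J$ rules $\widehat g_{n,1},\dots,\widehat g_{n,J}$, we would like to predict as well as the best of them, and if possible as well as the best function of their $J$ predictions.

Nonlinear methods for this purpose include those of Wolpert [16], Mojirsheibani [14], Balakrishnan and Mojirsheibani [1], Cholaquidis et al. [6] and, in regression, Biau et al. [4]. The basic rule of [1, 6, 14] takes a majority vote among the observations whose vector of predictions equals that of the new point. This rule is well understood. With $\ell$ voting observations, Cholaquidis et al. obtain an $O(\ell^{-1/2})$ bound for fixed $J$. The results of Kontorovich and Pinelis [13] on finite domains show that its worst-case excess error is asymptotic to $0.16997\ldots\times(2^J/\ell)^{1/2}$ as $\ell/2^J\to\infty$, which is minimax.

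Mojirsheibani and Pouliot [15] vote instead among the $k$ nearest vectors in Hamming distance, with $k$ chosen by resubstitution. Their main theorem is qualitative, and we know of no published rate for their classifier. In Euclidean problems with regions of low density, a single $k$ for all query points is known to be suboptimal; see Gadat et al. [10] and Zhao and Lai [17]. The same conflict between rare points and noisy points drives our results. However, the lower bound in [17] fixes $k$ before the distribution. Here $k$ depends on the data and can exploit the fluctuations of the votes, and this affects the exponent of the rate.

Section 2 states the results, Section 3 gives three examples, and Section 4 contains the proofs.

## 2 Main results

Split $\mathbb T_n$, independently of its values, into parts $\mathbb T_m$ and $\mathbb T_\ell$ with $m+\ell=n$. Any internal randomization of the individual classifiers is regarded as part of $\mathbb T_m$. Put
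$$Z=\big(\widehat g_{m,1}(\boldsymbol\chi),\dots,\widehat g_{m,J}(\boldsymbol\chi)\big),$$
and let $(Z_i,Y_i)$, $1\le i\le\ell$, be the corresponding pairs for $\mathbb T_\ell$. We call the points of $\{0,1\}^J$ *cells*.

For each cell $z$, order the $Z_i$ by Hamming distance to $z$, breaking ties by a uniform random permutation $\pi_z$ of the indices. The family $(\pi_z)$ is independent of the data; its members may, for instance, be equal or independent. Let $V_z(k)$ be the sum of $2Y_i-1$ over the first $k$ observations in this order, and define
$$G_{n,k}(z)=\mathbb I_{\{V_z(k)>0\}},\qquad \widehat k=\operatorname*{argmin}_{1\le k\le\ell}\ \frac1\ell\sum_{i=1}^\ell\mathbb I_{\{G_{n,k}(Z_i)\ne Y_i\}},$$
taking, say, the smallest minimizer. The classifier of [15] is $G_{n,\widehat k}$.

For $G:\{0,1\}^J\to\{0,1\}$ let $L_m(G)=\mathbb P\{G(Z)\ne Y\mid\mathbb T_m\}$, and put
$$L_m^*=\min_G L_m(G),\qquad \overline L_m=\min_G\mathbb E L_m(G),\qquad \mathcal E(G)=L_m(G)-L_m^*.$$
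Data-dependent maps are substituted into these functions, so that $\mathbb P\{G_{n,\widehat k}(Z)\ne Y\}=\mathbb E L_m(G_{n,\widehat k})$. The same definitions apply to the classifiers trained on all of $\mathbb T_n$, and
$$\mathbb E L_n^*\ \le\ \overline L_n\ \le\ \min_{j\le J}\mathbb P\{\widehat g_{n,j}(\boldsymbol\chi)\ne Y\}.\tag{1}$$

Let $\mathcal S=\#\{i\le\ell:Z_i=Z\}$. The hypotheses of [15] are the following.

**Assumption A.** $\mathcal S\to\infty$ in probability.

**Assumption B.** The sequence $\overline L_n$ converges.

Theorem 1 of [15] states that, for fixed $J$ and $m,\ell\to\infty$, these imply $\mathbb P\{G_{n,\widehat k}(Z)\ne Y\}-\overline L_n\to0$. This has to be read as $\limsup\le0$; see Example A.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and define
$$\psi(x)=(1+x^2)\Phi(-x)-x\varphi(x),\qquad \alpha=\max_{x>0}x\psi(x),\qquad \kappa=\tfrac32\alpha^{2/3}\approx0.334 .$$

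**Theorem 1** *For every distribution, all individual classifiers, and all $m,\ell,J\ge1$,*
$$\mathbb E\,\mathcal E(G_{n,\widehat k})\le\kappa\Big(\frac{2^J}{\ell}\Big)^{1/3}+2\Big(\frac{2^J}{\ell}\Big)^{1/2}\tag{2}$$
*and*
$$\mathbb E\,\mathcal E(G_{n,\widehat k})\le\inf_{k\in\mathbb N}\Big[\frac3{\sqrt k}+5\,\mathbb P\{\mathcal S<k\}\Big].\tag{3}$$
*In particular, $\mathbb P\{G_{n,\widehat k}(Z)\ne Y\}-\mathbb EL_m^*\to0$ whenever $2^J/\ell\to0$. The same holds under Assumption A, however fast $J$ grows.*

Since $\mathbb EL_m^*\le\overline L_m$, and Assumption B gives $\overline L_m-\overline L_n\to0$, the theorem of [15] follows without Assumption A.

We next determine the worst-case excess error
$$R(\ell,J)=\sup\ \mathbb E\,\mathcal E(G_{n,\widehat k}).$$
The supremum is over all distributions and individual classifiers. Equivalently, it is over all laws of $(Z,Y)$, because the classifiers can be the coordinate maps of $\mathcal F=\{0,1\}^J$.

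For $r\ge2$ let $D_r=\{x\in\mathbb R^r:\max_ix_i>0\}$, the complement of a closed orthant. Let $\lambda_r>0$ be the first Dirichlet eigenvalue of the spherical Laplacian on $D_r\cap\mathbb S^{r-1}$, and define $\beta_r>0$ by
$$\beta_r(\beta_r+r-2)=\lambda_r .$$
Brownian motion stays in $D_r$ until time $t$ with probability of order $t^{-\beta_r/2}$. These exponents are studied by Ben-Naim and Krapivsky [3] and Humbert and Raschel [11]. We need only the following elementary facts.

**Proposition 1** *One has $\beta_2=2/3$, and $\beta_r<2/r$ for every $r\ge2$.*

**Theorem 2** *As $\ell\to\infty$, the following hold.*

*(i) If $J\in\{1,2\}$, then $R(\ell,J)\asymp\ell^{-1/2}$.*

*(ii) If $J\ge3$ is fixed, then, with constants depending only on $J$,*
$$R(\ell,J)\asymp\ell^{-(1+\beta_{2^J-2})/3}.$$

*(iii) If $2^J/\ell\to0$ and $2^J/\log\log\ell\to\infty$, then*
$$R(\ell,J)=(\kappa+o(1))\,(2^J/\ell)^{1/3}.$$

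*(iv) $R(\ell,J)\to0$ if and only if $2^J/\ell\to0$.*

*The lower bounds in (ii) and (iii) hold for every way of choosing $k$, even one that uses both the data and the true distribution.*

Thus the exponent $1/3$ and the constant $\kappa$ in (2) are best possible. By Proposition 1, the exponent in (ii) lies strictly between $1/3$ and $4/9$, and tends to $1/3$ as $J\to\infty$. So, for fixed $J$, the classifier attains the minimax rate exactly when $J\le2$.

For a prescribed split, Assumption B cannot simply be dropped; see Example B. It becomes unnecessary if $m$ is selected together with $k$. Let $\mathbb T_\ell$ consist of the last $\ell=\lceil n/2\rceil$ observations. For each $m\le n/2$, train the individual classifiers on the first $m$ observations and form the nearest neighbor rules above. Let $\widetilde g_n$ be the classifier with the smallest resubstitution error on $\mathbb T_\ell$ among all pairs $(m,k)$.

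**Theorem 3** *For every distribution, all individual classifiers, and $n\ge2$,*
$$\mathbb P\{\widetilde g_n(\boldsymbol\chi)\ne Y\}\le\min_{m\le n/2}\mathbb EL_m^*+\kappa\Big(\frac{2^J}\ell\Big)^{1/3}+3\Big(\frac{2^J}\ell\Big)^{1/2}+\Big(\frac{8\log n}\ell\Big)^{1/2}.$$
*If the individual rules are the first $J_n$ of a fixed list, with $J_n$ nondecreasing and $2^{J_n}=o(n)$, then*
$$\limsup_{n\to\infty}\big[\mathbb P\{\widetilde g_n(\boldsymbol\chi)\ne Y\}-\mathbb EL_n^*\big]\le0 .$$

By (1), this gives the optimality sought in [15] with neither assumption. Validating classifiers trained on different amounts of data is a familiar device in monotone learning; see Bousquet et al. [5].

**Remark 1** The proof of Lemma 1 in [15] bounds the error of the best constant $k$ by that of a number of neighbors depending on the query point. That step would give the rate $\ell^{-1/2}$ in Example C below, so it is not valid in general. Our proofs do not use it.

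**Remark 2** When $J\to\infty$ but $2^J=O(\log\log\ell)$, we determine only the exponent. Appending constant classifiers changes nothing, so (ii), Proposition 1 and (2) give $R(\ell,J)=\ell^{-1/3+o(1)}$ in that range.

**Remark 3** As in the proofs of [15], $G_{n,k}$ is a map on the cells: ties are not broken afresh at each evaluation. Theorem 2 concerns this convention.

## 3 Examples

**Example A** *(The two benchmarks differ).* Let $\boldsymbol\chi=Y$ be a fair bit and $J=1$. Let $\widehat g_{m,1}(x)$ be $x$ plus the sum of the training labels, modulo 2. Unconditionally, the prediction is independent of $Y$, so $\overline L_n=1/2$. Assumptions A and B hold. But $L_m^*=0$, so the error of $G_{n,\widehat k}$ tends to $0$. Hence the difference in Theorem 1 of [15] tends to $-1/2$.

**Example B** *(An oscillating rule).* For the same distribution, let $\widehat g_{m,1}(x)=x$ for even $m$ and $\widehat g_{m,1}\equiv0$ for odd $m$. If $n$ is even and $m$ is odd, then $\overline L_n=0$, while $G_{n,\widehat k}$ has error $1/2$.

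**Example C** *(A worst case for fixed $J\ge3$).* Put $\varepsilon=\ell^{-1/3}$, with $\ell$ large.

- The cell $z_0=(0,\dots,0)$ has mass $\varepsilon$ and label 0.
- The cell $z_1=(1,0,\dots,0)$ has mass $1/2$ and label 1.
- The other $2^J-2$ cells share the remaining mass equally. In them, $Y$ equals the first coordinate with probability $(1+\varepsilon)/2$.

If $k$ is much larger than $\ell^{2/3}$, then $z_0$ is outvoted by $z_1$. For smaller $k$, the votes in the noisy cells are $2^J-2$ independent, nearly symmetric random walks indexed by $k$. A good $k$ exists only if all of them have the correct sign at the same time, that is, if the joint walk enters an orthant.

Here the first classifier is itself the best combination. The lower bound in Theorem 2(ii) therefore also holds relative to the best individual classifier.

## 4 Proofs

In the proofs of Theorems 1 and 2 we condition on $\mathbb T_m$, so that the pairs $(Z_i,Y_i)$ are iid. Put $N=2^J$, $h=(N/\ell)^{1/3}$, and
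$$p_z=\mathbb P\{Z=z\},\quad b_z=\mathbb E[2Y-1\mid Z=z],\quad\delta_z=|b_z|,\quad d_z=p_z\delta_z,\quad N_z=\#\{i:Z_i=z\},$$
with $b_z=0$ if $p_z=0$. Let $s_z=1$ if $b_z\ge0$ and $s_z=-1$ otherwise. Since
$$L_m(G)=\mathbb P\{Y=1\}-\sum_zG(z)p_zb_z,\tag{4}$$
the excess $\mathcal E(G)$ is the sum of $d_z$ over the *wrong* cells, those with $2G(z)-1\ne s_z$. A cell that is wrong for $G_{n,k}$ has $s_zV_z(k)\le0$.

List the values $s_z(2Y_i-1)$ of the observations in cell $z$ in the order $\pi_z$, and extend the list by independent copies. Let $S^z_k$ be its partial sums. Different cells use disjoint observations. Hence the $S^z$ are independent $\pm1$ random walks with step means $\delta_z$, and
$$s_zV_z(k)=S_k^z\qquad\text{for }k\le N_z.\tag{5}$$

Finally, put
$$\Lambda=\min_{1\le k\le\ell}\mathcal E(G_{n,k}),\qquad\Delta=\sum_z\Big|\frac1\ell\sum_{i=1}^\ell(2Y_i-1)\mathbb I_{\{Z_i=z\}}-p_zb_z\Big|.$$
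By (4) and its empirical version, the difference between the errors of two maps is within $\Delta$ of the difference between their empirical errors. Therefore
$$\Lambda\le\mathcal E(G_{n,\widehat k})\le\Lambda+\Delta,\qquad \mathbb E\Delta\le\sum_z\min\big\{2p_z,\sqrt{p_z/\ell}\big\}\le\sqrt{N/\ell}.\tag{6}$$

PROOF OF THEOREM 1

We bound $\Lambda$ by using a random number of neighbors. We need the following comparison.

**Lemma 1** *If $S$ is a $\pm1$ random walk with step mean $\delta\in[0,1]$ and $k$ is odd, then $\mathbb P\{S_k\le0\}\le\Phi(-\delta\sqrt k)$.*

Let $U$ be uniform on $(0,1)$ and independent of everything else. For $v>0$ put
$$w=(v+3)/2,\qquad I=\lfloor w/U\rfloor-1,\qquad K=2I+1.$$
Then $K$ is odd, $K\ge v/U$, and $\mathbb P\{I\ge j\}\le w/(j+1)$ for all integers $j\ge0$.

Let $A_z$ count the observations in cell $z$ with $2Y_i-1=s_z$. It is binomial with parameters $\ell$ and $q_z=p_z(1+\delta_z)/2\ge d_z$. Suppose that $z$ is wrong for $G_{n,\min(K,\ell)}$. If $N_z\ge K$, then $S_K^z\le0$ by (5). If $N_z<K$, all observations of the cell take part in the vote, so $0\ge s_zV_z(\min(K,\ell))\ge2A_z-K$, and hence $A_z\le I$. Consequently,
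$$\mathbb E\Lambda\le\sum_zp_z\delta_z\,\mathbb E\Phi\big(-\delta_z\sqrt{v/U}\big)+w\sum_zq_z\,\mathbb E\frac1{A_z+1}.$$

For a standard normal variable $X$ and $x>0$,
$$\mathbb E\Phi(-x/\sqrt U)=\mathbb E\big[(1-x^2/X^2)\,\mathbb I_{\{X>x\}}\big]=\psi(x).\tag{7}$$
Also, $q_z\mathbb E(A_z+1)^{-1}\le1/(\ell+1)$. Thus $\mathbb E\Lambda\le\alpha/\sqrt v+(v+3)N/(2\ell)$. The choice $v=(\alpha\ell/N)^{2/3}$ gives
$$\mathbb E\Lambda\le\kappa h+\tfrac32h^3.\tag{8}$$
If $h^{3/2}\le2/3$, then (6) and (8) yield (2). Otherwise the right side of (2) exceeds 1.

For (3) we may assume $k\le\ell$. By (5) and Hoeffding's inequality,
$$\mathbb E\Lambda\le\sum_zp_z\delta_ze^{-k\delta_z^2/2}+\mathbb P\{\mathcal S<k\}\le k^{-1/2}+\mathbb P\{\mathcal S<k\}.$$
Cells with $\ell p_z\ge k/2$ contribute at most $\sqrt{2/k}$ to the sum in (6). Every other cell has $\mathbb P\{N_z<k\}\ge1/2$ by Markov's inequality, so these cells contribute at most $4\mathbb P\{\mathcal S<k\}$. Adding the bounds and averaging over $\mathbb T_m$ proves (3). □

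PROOF OF THEOREM 2

In Steps 1–3, $J$ is fixed, $r=\max(2,N-2)$, $\beta=\beta_r$ and $\theta=\beta/2$. The positive constants $c,C$ depend only on $J$.

The next lemma is of a type familiar from Denisov and Wachtel [8], who also argue by Brownian coupling. Since $D_r$ is neither convex nor smooth, we give a proof below.

**Lemma 2** *Let $r\ge2$ and $\theta=\beta_r/2$, and let $S^1,\dots,S^r$ be independent $\pm1$ random walks started at 0. The following bounds hold with constants depending only on $r$.*

*(a) If the walks are symmetric, then for all integers $a\ge1$ and all $t>0$,*
$$q_a(t):=\mathbb P\{\min_iS_k^i<a\text{ for all }0\le k\le t\}\le C(a^2/t)^\theta.$$

*(b) If $K\ge1$ is an integer and the steps have mean $\delta\in[0,1/2]$ with $K\delta^2\le21$, then*
$$\mathbb P\{\min_iS_k^i<0\text{ for all }1\le k\le K\}\ge cK^{-\theta}.$$

*Step 1: a tail bound.* We show that, for every law of $(Z,Y)$ and $2\ell^{-1/2}\le\varepsilon\le1$,
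$$\mathbb P\{\Lambda>(3N+5)\varepsilon\}\le C(\ell\varepsilon^2)^{-\beta}e^{-c\ell\varepsilon^3}.\tag{9}$$

Let $\mathcal R=\{z:d_z\ge\varepsilon\}$, and list its elements as $z_1,z_2,\dots$ in nonincreasing order of $\delta_z$. Cells outside $\mathcal R$ contribute at most $N\varepsilon$ to any excess error. Let $\overline V_z(k)$ be the sum of $b_{Z_i}$ over the $k$ nearest neighbors of $z$. Let $\Omega$ be the event that
$$N_z\ge\frac{\ell p_z}2\ \ (z\in\mathcal R),\qquad\sum_{i:Z_i\notin\mathcal R}\delta_{Z_i}\le(N+1)\ell\varepsilon,\qquad\max_{z,k}|V_z(k)-\overline V_z(k)|\le\ell\varepsilon.$$
Apply Chernoff's bound to the first condition and Hoeffding's inequality to the second. For the third, apply the maximal form of Hoeffding's inequality conditionally on the $Z_i$ and the permutations. This gives $\mathbb P(\Omega^c)\le Ce^{-\ell\varepsilon^2/8}$, which is bounded by the right side of (9).

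If $\mathcal R$ is empty, there is nothing to prove. If $\mathcal R=\{z_1\}$, then on $\Omega$ we have $s_{z_1}V_{z_1}(\ell)\ge\ell[d_{z_1}/2-(N+2)\varepsilon]$. Hence $\mathcal E(G_{n,\ell})\le(3N+4)\varepsilon$ on $\Omega$, and (9) holds.

Now let $|\mathcal R|\ge2$, and put
$$\delta=\delta_{z_2}\in[\varepsilon,1],\qquad K=\lfloor\ell\varepsilon/(2\delta)\rfloor.$$
Then $1\le\ell\varepsilon/(4\delta)\le K\le\ell$. Suppose that $\Omega$ holds and that some $1\le k\le K$ has $S_k^z>0$ for all $z\in\mathcal R$. For $i\ge2$ we have $p_{z_i}\ge\varepsilon/\delta$, so $N_{z_i}\ge K$, and $z_i$ is not wrong at this $k$. The same is true of $z_1$ if $N_{z_1}\ge k$. Otherwise
$$s_{z_1}V_{z_1}(k)\ge\delta_{z_1}N_{z_1}-k\delta-(N+2)\ell\varepsilon\ge\tfrac\ell2\big[d_{z_1}-(2N+5)\varepsilon\big],$$
so $z_1$ can be wrong only if $d_{z_1}\le(2N+5)\varepsilon$. In all cases $\Lambda\le(3N+5)\varepsilon$. It remains to bound the probability of
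$$F=\Big\{\min_{z\in\mathcal R}S_k^z\le0\text{ for all }1\le k\le K\Big\}.$$

Let $T$ be the last time $k\ge0$ at which $\min(S_k^{z_1},S_k^{z_2})\le0$. The process $\exp(-\delta_zS_k^z+k\delta_z^2/2)$ is a supermartingale. Its maximal inequality gives
$$\mathbb P\{T\ge t\}\le2e^{-t\delta^2/2},\qquad \mathbb ET\le4/\delta^2.$$
In particular, $\mathbb P\{T\ge K\}\le2e^{-\ell\varepsilon^2/8}$. If $|\mathcal R|=2$, then $F\subset\{T\ge K\}$ and we are done.

Otherwise, let $F'$ be the event that $\min_{i\ge3}S_k^{z_i}\le0$ for all $T<k\le K$. At most $r$ walks appear in this minimum, and they are independent of $T$. On $F\cap\{T<K\}$, the event $F'$ occurs and $S_K^{z_j}\le0$ for some $j\ge3$.

A path of length $K$ with $S_K^{z_j}\le0$ has likelihood ratio at most $(1-\delta_{z_j}^2)^{K/2}\le e^{-K\varepsilon^2/2}$ with respect to the symmetric walk. Removing the drifts of the other walks with $i\ge3$ can only make $F'$ more likely. Writing $\mathbb P_0$ for the law under which all walks with $i\ge3$ are symmetric, we obtain
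$$\mathbb P(F\cap\{T<K\})\le re^{-K\varepsilon^2/2}\,\mathbb P_0(F').$$

If $T\le K/2$, apply Lemma 2(a) to the increments after time $T$, with $a=1+\max_{i\ge3}|S_T^{z_i}|$. If there are fewer than $r$ walks, adding more only enlarges the event. Since $\mathbb E_0[a^2\mid T]\le C(1+T)$, Jensen's inequality gives
$$\mathbb P_0(F'\mid T)\le C\big((1+T)/K\big)^\theta.$$
This bound is trivial when $T>K/2$. A second use of Jensen's inequality gives $\mathbb P_0(F')\le C(K\delta^2)^{-\theta}$. Finally,
$$(K\delta^2)^{-\theta}e^{-K\varepsilon^2/2}=(K\delta\varepsilon)^{-\beta}(K\varepsilon^2)^\theta e^{-K\varepsilon^2/2}\le C(\ell\varepsilon^2)^{-\beta}e^{-\ell\varepsilon^3/16},$$
because $K\delta\varepsilon\ge\ell\varepsilon^2/4$ and $K\varepsilon^2\ge\ell\varepsilon^3/4$. This proves (9).

*Step 2: the upper bounds in (i) and (ii).* By (6) and (9),
$$R(\ell,J)\le C\ell^{-1/2}+C\int_{\ell^{-1/2}}^\infty(\ell\varepsilon^2)^{-\beta}e^{-c\ell\varepsilon^3}\,d\varepsilon.$$
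For $J\le2$ we have $\beta=2/3>1/2$, and the integral is $O(\ell^{-1/2})$. For $J\ge3$ we have $\beta<1/3$, and the substitution $\varepsilon=\ell^{-1/3}x$ shows that the integral is $O(\ell^{-(1+\beta)/3})$.

*Step 3: the lower bounds in (i) and (ii).* For (i), put all the mass on one cell, with $b_z=\pm\frac12\ell^{-1/2}$. The two laws of the sample have Kullback–Leibler divergence at most $3/4$. By Pinsker's inequality, under one of them the cell is wrong with probability bounded away from zero. Hence $R(\ell,J)\ge c\ell^{-1/2}$.

For (ii), take the distribution of Example C and put $K=\lceil20\ell^{2/3}\rceil$. Let $B(j)$ be the number of observations in cell $z_1$ among the first $j$ indices of $\pi_{z_0}$. It is binomial with parameters $j$ and $1/2$. Since $z_1$ is adjacent to $z_0$, all these observations are among the $N_{z_0}+j$ nearest neighbors of $z_0$.

By Chernoff's bound, the following hold outside an event of probability at most $Ce^{-cK}$:

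- $N_{z_0}\le K/10$;
- $B(\lceil0.9k\rceil)\ge0.4k$ for all $K\le k\le\ell$;
- each of the $r$ noisy cells contains at least $K$ observations.

They imply $\overline V_{z_0}(k)\ge(0.4-0.1-\varepsilon)k\ge k/4$ for all $k\ge K$, once $\ell$ is large. By Hoeffding's inequality and a union bound, outside a further event of probability at most $Ce^{-cK}$, the cell $z_0$ is wrong for every $k\ge K$. This costs $\varepsilon$.

By Lemma 2(b) and (5), with probability at least $cK^{-\theta}-Ce^{-cK}$ it is also true that at every $k\le K$ some noisy cell is wrong. This costs at least $\varepsilon/(4r)$. Therefore, for large $\ell$,
$$\mathbb E\Lambda\ge c\,\varepsilon K^{-\theta}\ge c\,\ell^{-(1+\beta)/3}.$$

*Step 4: a least favorable distribution for (iii).* The upper bound in (iii) follows from (2). For the lower bound, we arrange that whatever a larger $k$ gains on noisy cells is lost on rare cells.

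Let $x_*$ maximize $x\psi(x)$, and put
$$u=\alpha^{2/3},\qquad\xi=x_*/\sqrt u,\qquad f(t)=\xi\,\Phi(-\xi\sqrt t).$$
Since $x\psi'(x)=2\psi(x)-2\Phi(-x)$, stationarity gives $2\Phi(-x_*)=3\psi(x_*)$. Hence $f(u)=3u/2=\kappa$. By (7), $\mathbb Ef(u/U)=\xi\psi(x_*)=u$, which says that $\int_u^\infty f(t)t^{-2}dt=1$. Integration by parts now shows that
$$\nu(dt)=-2t^{-1}f'(t)\,\mathbb I_{\{t>u\}}\,dt$$
has total mass $3-2=1$. Moreover,
$$\int_0^t\frac s2\,\nu(ds)=(\kappa-f(t))_+.\tag{10}$$

Fix $\eta\in(0,1/10)$, $M>u$, and an integer $q\ge1$ with $(q+1)2^{-q}\le\eta$. From here on, constants and $o(1)$ terms may depend on these three numbers but not on $J$. Note that $h\to0$ and $J\to\infty$.

Let $Q$ be the set of cells whose first $q$ coordinates vanish, and let $Q^+$ be the set of cells within distance 1 of $Q$. Then $|Q^+|\le\eta N$. Given a set of cells $\mathcal C$, call $z$ *regular* if, for each $1\le\rho\le J-1$, at least a fraction $\eta/2$ of the Hamming sphere of radius $\rho$ about $z$ lies in $\mathcal C$.

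If cells are put in $\mathcal C$ independently with probability $\eta$, a given cell fails to be regular with probability at most $Je^{-\eta J/8}\to0$. So for large $J$ we can fix a set $\mathcal C$ such that
$$\eta N/2\le|\mathcal C|\le2\eta N,\qquad|Q\setminus\mathcal C|\ge2^{-q-1}N,$$
and at most $\eta N$ cells are not regular. Define the law of $(Z,Y)$ as follows.

- Cells of $\mathcal C$ have $b_z=1$ and $p_z=\eta/|\mathcal C|$.
- The *rare* cells are the regular cells outside $\mathcal C\cup Q^+$. There are at least $(1-4\eta)N$ of them. They have $b_z=-1$ and $p_z=t_zh/(2N)$. The numbers $t_z\in[u,M]$ are chosen so that their empirical distribution converges weakly to the image of $\nu$ under $t\mapsto\min(t,M)$.
- The *noisy* cells are those of $Q\setminus\mathcal C$. They have $b_z=\xi h$ and share equally the remaining mass $1-\eta-O(h)$.

All other cells have mass zero.

*Step 5: the rare cells.* We claim that, uniformly over rare cells $z$,
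$$\mathbb P\big\{V_z(k)>0\text{ for all }(1+\eta)t_zh^{-2}\le k\le\ell\big\}\to1.\tag{11}$$

Condition on $\pi_z$ and on the distances from the $Z_i$ to $z$. The signed labels are then independent, and those at distance $\rho$ have a common mean $\mu_\rho$. Consider a sphere of radius $1\le\rho\le J-1$ containing $s$ cells. Its cells in $\mathcal C$ have total mass at least $\eta s/(4N)$, its rare cells at most $Mhs/(2N)$, and its noisy cells at most $2^{q+1}s/N$. Thus $\mu_\rho\ge c>0$ for all these radii. The sphere of radius 1 contains no noisy cell, so $\mu_1=1-o(1)$.

Put $n_z=\ell p_z=t_zh^{-2}/2$, which tends to infinity. By the Chernoff and Hoeffding bounds, the following hold in probability, uniformly in $z$:

- $N_z/n_z\to1$;
- the number of observations at distance 1, whose mean is at least $\eta Jh^{-3}/4$, is of larger order than $n_z$;
- the number of observations at distance $J$ is $o(\ell)$, since every cell has mass $O(1/N)$;
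- the centered sum of the first $j$ signed labels outside cell $z$ is $o(j)$, uniformly in $j\ge n_z$.

For $k$ as in (11), we then have $j=k-N_z\ge(1+\eta)n_z$. If the $k$th neighbor is at distance 1, then $V_z(k)\ge-N_z+(1-o(1))j>0$. If it is farther away, then $N_z=o(j)$ and $V_z(k)\ge(c-o(1))j>0$. Observations at distance $J$ do not affect this bound, since they enter only when $j=\ell-o(\ell)$. This proves (11).

By Markov's inequality, the event in (11) fails for only an $o_P(1)$ fraction of the rare cells. Write $t=kh^2$ and $t'=\min\{t/(1+\eta),M\}$. By (10), whose right side is continuous and monotone, the rare cells contribute at least
$$h\big[(1-4\eta)(\kappa-f(t'))_+-o_P(1)\big]\tag{12}$$
to $\mathcal E(G_{n,k})$, uniformly in $1\le k\le\ell$.

*Step 6: the noisy cells.* Put $K=\lceil2Mh^{-2}\rceil$. Each noisy cell has $\ell p_z\ge h^{-3}/2$, so all but an $o_P(1)$ fraction of them have $N_z\ge K$.

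For a small fixed $\omega>0$, set $k_1=1$ and $k_{j+1}=\lfloor(1+\omega^3)k_j\rfloor+1$. The number of blocks $[k_j,k_{j+1})$ with $k_j\le K$ is $O(\log\ell)$. We claim that, for $\omega$ small enough and $\ell$ large, each such block and each noisy cell satisfy
$$\mathbb P\{S_k^z\le0\text{ for all }k_j\le k<k_{j+1}\}\ge\Phi(-\xi h\sqrt{k_j})-\eta.\tag{13}$$

If $k_j<\omega^{-3}$, the block has one element and the probability is at least $1/2-o(1)$. Otherwise, the Berry–Esseen theorem gives
$$\mathbb P\{S_{k_j}^z\le-2\omega\sqrt{k_j}\}\ge\Phi(-\xi h\sqrt{k_j})-O(\omega)-o(1).$$
The drift over the block is at most $\xi h\omega^3k_j\le\omega\sqrt{k_j}$. By Kolmogorov's inequality, the centered increment exceeds $\omega\sqrt{k_j}$ somewhere in the block with probability at most $\omega$. This proves (13).

The walks are independent, and there are at least $2^{-q-1}N$ of them. Apply Hoeffding's inequality to each block and take a union bound. With probability at least $1-C(\log\ell)e^{-cN}$, at every $k\le K$ the fraction of noisy cells with $S_k^z\le0$ is at least $\Phi(-\xi h\sqrt k)-2\eta$. This probability tends to 1 because $N/\log\log\ell\to\infty$. Hence, uniformly in $t=kh^2\le2M$, the noisy cells contribute at least
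$$h\big[f(t)-3\eta\xi-o_P(1)\big].\tag{14}$$

The function $s|f'(s)|$ is bounded, so $f(t')-f(t)\le f(M)+C_0\eta$ with an absolute constant $C_0$. Add (12) and (14) when $t\le2M$, and use (12) alone when $t>2M$. This gives
$$\Lambda/h\ge\kappa-f(M)-(C_0+4\kappa+3\xi)\eta-o_P(1).$$
Since $\Lambda\ge0$, the same constant bounds $\liminf\mathbb E\Lambda/h$ from below. Letting $\eta\to0$ and $M\to\infty$ proves (iii). The lower bounds in (ii) and (iii) were proved for $\Lambda$, so they hold for every choice of $k$.

*Step 7: proof of (iv).* Sufficiency follows from (2). Necessity follows from a standard argument; see [9, Chapter 7]. Let $Z$ be uniform, and let $Y$ be a uniformly chosen Boolean function of $Z$. On average over this function, an unobserved cell is wrong with probability $1/2$. Hence $R(\ell,J)\ge\frac12(1-1/N)^\ell\ge\frac12\,4^{-\ell/N}$. □

PROOF OF THEOREM 3

Condition on the first $\lfloor n/2\rfloor$ observations and on the classifiers trained on them. Let $\Delta_m$ and $\Lambda_m$ be the quantities in (6) for training size $m$. By (4), the true and empirical errors of any candidate differ by a term common to all candidates, plus a term bounded in absolute value by $\max_m\Delta_m$. So, for each $m\le n/2$, the conditional error of $\widetilde g_n$ is at most
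$$L_m^*+\Lambda_m+2\max_{m'}\Delta_{m'}.$$

Changing one observation of $\mathbb T_\ell$ changes $\Delta_m$ by at most $2/\ell$. The bounded differences inequality gives $\mathbb Ee^{s(\Delta_m-\mathbb E\Delta_m)}\le e^{s^2/(2\ell)}$ for all $s$, and therefore
$$\mathbb E\max_m\Delta_m\le\sqrt{N/\ell}+\sqrt{2\log n/\ell}.$$
Together with (8), this proves the inequality of the theorem, which is trivial when $h^{3/2}>2/3$.

Let $a(m,J)$ denote $\mathbb EL_m^*$ for the first $J$ rules, and put $a_*=\inf_{m,n}a(m,J_n)$. Since $a(m,J)$ is nonincreasing in $J$, the sequence $\min_{m\le n/2}a(m,J_n)$ decreases to $a_*$. Since $a_*\le a(n,J_n)=\mathbb EL_n^*$ for every $n$, the second assertion follows. □

PROOF OF LEMMA 1

Let $k=2j+1$, $f_1(\delta)=\mathbb P\{S_k\le0\}$ and $f_2(\delta)=\Phi(-\delta\sqrt k)$. Then
$$-f_1'(\delta)=\frac k2\binom{2j}j4^{-j}(1-\delta^2)^j,\qquad-f_2'(\delta)=\sqrt{\frac k{2\pi}}\,e^{-k\delta^2/2}.$$
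The logarithm of $f_1'/f_2'$ is concave in $\delta^2$. It is nonnegative at 0 by Wallis' inequality $\binom{2j}j4^{-j}\ge(\pi(j+\frac12))^{-1/2}$. So $f_2-f_1$ first increases and then possibly decreases. It vanishes at 0 and is positive at 1, and is therefore nonnegative on $[0,1]$. □

PROOF OF LEMMA 2

Write $D=D_r$, $\beta=2\theta$ and $\mathbf 1=(1,\dots,1)$. By Proposition 1, $\theta\le1/3$. Let $B$ be a standard Brownian motion in $\mathbb R^r$. For symmetric walks, put $W_t=-(S^1_{\lfloor t\rfloor},\dots,S^r_{\lfloor t\rfloor})$. Then $q_a(t)$ is the probability that $a\mathbf 1+W$ stays in $D$ on $[0,t]$.

We use two published results. First, by the theorem on Brownian exit times from cones (Bañuelos and Smits [2], extending DeBlassie [7]), there is a constant $c_r>0$ such that
$$\mathbb P\{\mathbf 1+B_s\in D\text{ for all }s\le t\}\sim c_rt^{-\theta}\qquad(t\to\infty).\tag{15}$$
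The theorem applies because $D\cap\mathbb S^{r-1}$ is a connected Lipschitz domain, and hence is regular for the Dirichlet problem.

Second, by the theorem of Komlós, Major and Tusnády [12], together with the Gaussian tail bound for the oscillation of $B$ over unit intervals, for each integer $s\ge2$ there is a coupling such that
$$\mathbb P\Big\{\sup_{t\le s}\|W_t-B_t\|_\infty>C_1\log s\Big\}\le s^{-4}.\tag{16}$$

These results and Brownian scaling give the preliminary bound
$$q_a(s)\le Ca^\beta s^{-\theta}\log s\qquad(s\ge2).\tag{17}$$

To remove the logarithm, let $\zeta$ be an independent exponential time with mean $K\ge1$. For $x>0$, let $\Pi(x)$ be the probability that $x\mathbf 1+B$ stays in $D$ on $[0,\zeta]$. By (15) and scaling,
$$\Pi(x)\le Cx^\beta K^{-\theta}\quad\text{for all }x>0,\qquad\Pi(x)\ge cx^\beta K^{-\theta}\quad\text{if }x^2\le K.\tag{18}$$
The upper bound also applies to any starting point whose coordinates are all at most $x$.

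For an integer $s\ge0$, let $H^s$ follow $W$ up to time $s$ and have independent Brownian increments afterwards. Let $P_s$ be the probability that $a\mathbf 1+H^s$ stays in $D$ on $[0,\zeta]$. Then $P_0=\Pi(a)$, and $P_s\to\mathbb Eq_a(\zeta)$ as $s\to\infty$. We claim that, for $0\le s<s'$ with $s'\ge2$,
$$|P_{s'}-P_s|\le CK^{-\theta}\big[q_a(s)\log s'+a^\beta/s'\big].\tag{19}$$

Couple $H^s$ and $H^{s'}$ so that they agree up to time $s$, their increments on $[s,s']$ are coupled as in (16), and their later increments coincide. Outside an event $\mathcal B$ of probability at most $s'^{-4}$, they stay within $w=C_1\log s'$ of each other at all times.

Suppose that $\mathcal B$ does not occur and that exactly one of the two processes survives until $\zeta$. Then $\zeta>s$ and the walk survives until time $s$. Moreover, $a+\max_iH_i^s(t)$ stays above $-w$ on $[s,\zeta]$ and is at most $w$ somewhere in that interval. Apply the strong Markov property of $H^s$ at the first time $t\ge s$ at which this quantity is at most $w$. Since $\zeta$ is memoryless, the event in question has probability at most $q_a(s)\Pi(2w)$.

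Next let $H$ be either process. The probability that $\mathcal B$ occurs and $a\mathbf 1+H$ survives is at most
$$\mathbb P(\mathcal B)\,\mathbb P\{\zeta\le s'\}+\mathbb E\big[\mathbb I_{\mathcal B}\,\Pi(a+\|H(s')\|_\infty)\big]\le Ca^\beta K^{-\theta}/s'.$$
Here we used $\mathbb P\{\zeta\le s'\}\le(s'/K)^\theta$, (18), and the Cauchy–Schwarz inequality. This proves (19).

Sum (19) along $s_0=0$ and $s_j=2^ja^4$, $j\ge1$, using (17). The result is
$$|\mathbb Eq_a(\zeta)-\Pi(a)|\le CK^{-\theta}\log(2a).\tag{20}$$
Since $\mathbb Eq_a(\zeta)\ge(1-e^{-1})q_a(K)$, part (a) follows for $t=K\ge1$. It is trivial for $t<1$.

For (b), we first treat symmetric walks. By (18) and (20), we can fix an integer $a$ so large that $\mathbb Eq_a(\zeta)\ge2K^{-\theta}$ for all $K\ge a^2$. By (a),
$$\mathbb E\big[q_a(\zeta)\mathbb I_{\{\zeta\le\omega K\}}\big]\le Ca^\beta\omega^{1-\theta}K^{-\theta}\le K^{-\theta}$$
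for a small fixed $\omega>0$. Hence $q_a(\omega K)\ge K^{-\theta}$, and so $q_a(t)\ge ct^{-\theta}$ for $t\ge1$.

Let $F_K$ be the event in (b), and let $\mathbb P_0$ be the symmetric law. Requiring the first $a$ steps of every walk to be negative shows that
$$2^{-ra}q_a(K)\le\mathbb P_0(F_K)\le q_1(K).$$
Thus $\mathbb P_0(F_K)\asymp K^{-\theta}$.

It remains to add the drift. Write $S=(S^1,\dots,S^r)$ and $t_j=\min(2^j,K)$. The increment $S_{t_{j+1}}-S_{t_j}$ is independent of $F_{t_j}$, which contains $F_K$. Since $\theta<1/2$,
$$\mathbb E_0\big[\|S_K\|_1\mathbb I_{F_K}\big]\le r+C\sum_{j:\,t_j<K}t_j^{1/2-\theta}\le CK^{1/2-\theta}.$$
Thus $\mathbb E_0[\|S_K\|_1\mid F_K]\le C\sqrt K$. The likelihood ratio of the walks with drift is at least $(1-\delta^2)^{rK/2}\exp(-2\delta\|S_K\|_1)$. Since $K\delta^2\le21$, Jensen's inequality under $\mathbb P_0(\cdot\mid F_K)$ gives $\mathbb P(F_K)\ge c\,\mathbb P_0(F_K)$. □

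PROOF OF PROPOSITION 1

For $r=2$ the spherical domain is an arc of length $3\pi/2$. Hence $\lambda_2=4/9$ and $\beta_2=2/3$.

In general, let $\phi_1>0$ be the first eigenfunction, and put $v(x)=|x|^{\beta_r}\phi_1(x/|x|)$. This function is harmonic in $D_r$ and satisfies $x\cdot\nabla v=\beta_rv$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. For a Lipschitz function $g$ with compact support in $D_r$, integration by parts gives
$$\int|\nabla g|^2d\gamma-\beta_r\int g^2d\gamma=\int v^2|\nabla(g/v)|^2d\gamma\ge0.$$
By truncation, the inequality extends to $g(x)=\big(\sum_i(x_i)_+^2\big)^{1/2}$. For this function, $\int|\nabla g|^2d\gamma=1-2^{-r}$ and $\int g^2d\gamma=r/2$. Hence $\beta_r<2/r$. □
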